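# One Visiting Order for All Vehicles in the Carrier-Vehicle Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the visiting order in the planar Carrier-Vehicle Traveling Salesman Problem, with one target per flight, can be chosen without knowing the speeds or the autonomy. The customary choice, an optimal traveling salesman order, can waste the entire speed advantage of the Vehicle. Even with optimal take-off and landing points, its worst-case ratio is exactly the speed ratio $\rho$. On instances with at most $n$ targets, where $n\ge\max\{2,\rho^2\}$, its worst-case ratio is $\Theta(\min\{\rho,\sqrt{\rho\log n}\})$. In contrast, we compute in polynomial time, from the coordinates alone, one order that is within an absolute constant factor of optimal for all speeds and autonomies simultaneously. The constant we obtain is very large. We show that no constant below $4/3$ is possible.

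*Key words:* traveling salesman problem; multi-vehicle systems; simultaneous approximation; worst-case analysis

## 1. Introduction

In maritime inspection and rescue, a slow ship often serves as a moving base for a fast aircraft with limited endurance. The sequence of visits may have to be announced before it is known which aircraft will be available, or how long it can stay in the air. It is then natural to ask how much the sequence needs to depend on the equipment.

We study this question for the Carrier-Vehicle Traveling Salesman Problem (CVTSP). A Carrier moves freely in the plane from an origin to a destination. A faster Vehicle visits the target points, one per flight, and returns to the Carrier within a given time after each take-off. The mission time is to be minimized. Once the order is fixed, what remains is a convex problem, known as the Carrier Vehicle Problem (CVP).

The CVTSP is due to Garone et al. (2010, 2011). They proposed taking the order from the Traveling Salesman Problem (TSP) and then solving the CVP, and they gave an error bound that depends on the data. Exact and heuristic methods were developed by Gambella et al. (2018), Poikonen and Golden (2020), Erdoğan and Yıldırım (2021), Li et al. (2025), and Vieira et al. (2025). Erdoğan and Yıldırım initialize their local search with an optimal TSP order, and they also display an instance on which that order is suboptimal. The TSP order ignores the speeds and the autonomy, so their example raises our question: is the loss caused by ignoring these parameters, or by the TSP order in particular?

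Related bounds compare using a drone with not using one. For the network version of the problem with speed ratio $\rho$, Agatz et al. (2018) show that a truck alone loses a factor of at most $1+\rho$, and that this is tight. For many random targets in the plane, Carlsson and Song (2018) find a gain proportional to $\sqrt\rho$. Such lower bounds do not measure the cost of an order, since the CVP still uses the Vehicle in the best possible way.

The closest work to our positive result is that of Goel and Post (2012). They construct one tree that approximates single-sink network design for all concave costs, using the shallow-light trees of Khuller et al. (1995). If the autonomy is unlimited, a depth-first traversal of their tree already gives an order that is good for all speeds. Their analysis discards layers until the *total* distance from the points to successive layers falls geometrically. Limited autonomy also constrains the *maximum* distance, and either quantity may stall over many layers while the other falls. We therefore prove a guarantee for every individual point at every layer.

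Simultaneous guarantees for all radii are known in hierarchical clustering (Dasgupta and Long 2005), where tour length plays no role. They cannot be taken for granted in routing: in general, no single order is within a constant factor of optimal for all subsets of a planar point set (Hajiaghayi et al. 2006).

We make three contributions.

1. We determine the worst-case ratio of optimal TSP orders, exactly as a function of $\rho$, and up to constants as a function of $\rho$ and $n\ge\max\{2,\rho^2\}$.
2. We construct one order that is within a constant factor of optimal for all speeds and autonomies. The proof gives a constant of about $10^{10}$, so this is a structural result and not a practical guarantee. Its main ingredient holds in every finite metric space.
3. We show that two Vehicles can force every order to lose a factor arbitrarily close to $4/3$ for one of them.

Section 2 defines the problem and collects two tools. Sections 3, 4, and 5 present the three contributions in turn, and Section 6 concludes.

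## 2. Problem Definition and Structural Properties

### 2.1. Problem Definition

Table 1 lists the parameters. For simplicity, the targets are distinct from each other and from the origin. We choose the unit of time so that $V_c=1$.

| Symbol | Meaning |
|---|---|
| $q_1,\dots,q_n$ | Target points in the Euclidean plane |
| $p_o,\ p_f$ | Origin and destination, possibly equal |
| $V_c\le V_v$ | Maximum speeds of the Carrier and the Vehicle |
| $a>0$ | Autonomy of the Vehicle |
| $\rho=V_v/V_c$ | Speed ratio |
| $R=aV_v/2$ | Reach of the Vehicle |

**Table 1.** Parameters

A solution consists of an order $\sigma$ of the targets and, for each target $j$, a take-off point $s_{to,j}$ and a landing point $s_{l,j}$. The visit of target $j$ lasts
$$t_j=\max\left\{\|s_{to,j}-s_{l,j}\|,\ \frac{\|s_{to,j}-q_j\|+\|q_j-s_{l,j}\|}{\rho}\right\},$$
and we require $t_j\le a$. In particular, either party may wait for the other. Outside the visits, the Carrier transports the Vehicle at unit speed.

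Let $z(\sigma)$ be the least mission time with order $\sigma$, and let $z^*=\min_\sigma z(\sigma)$. Scaling all coordinates and $a$ by a common factor leaves $z(\sigma)/z^*$ unchanged.

A *TSP order* is the order of a shortest path from $p_o$ to $p_f$ through all targets. We write $|P|$ for the length of a curve $P$, and $d(v,A)$ for the distance from a point to a set. Running times treat Euclidean distances as given numbers. All constants in asymptotic notation are absolute.

### 2.2. Structural Properties

It is convenient to let each flight start and end at the same point.

**Definition 1.** An *anchoring* is a list $x=(x_1,\dots,x_n)$ of points in the plane. It is *feasible* if $\|x_j-q_j\|\le R$ for all $j$. We put $S(x)=\sum_j\|x_j-q_j\|$, and we denote by $\ell(\sigma,x)$ the length of the polygonal path $p_o,x_{\sigma(1)},\dots,x_{\sigma(n)},p_f$.

**Lemma 1.** *For every order $\sigma$, the following hold.*

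*(i) Every feasible anchoring $x$ satisfies $z(\sigma)\le\ell(\sigma,x)+2S(x)/\rho$.*

*(ii) Some feasible anchoring $x$ satisfies $\ell(\sigma,x)\le z(\sigma)$ and $S(x)\le\rho z(\sigma)/2$.*

*(iii) $\ell(\sigma,q)/\rho\le z(\sigma)\le\ell(\sigma,q)$.*

*Proof.* For (i), the Carrier stops at each $x_j$ while the Vehicle flies to $q_j$ and back. For (ii), take a best solution with order $\sigma$, and let $x_j$ be whichever of $s_{to,j}$ and $s_{l,j}$ is nearer to $q_j$. The Carrier passes these points in order, and $\|x_j-q_j\|\le\rho t_j/2\le R$. For (iii), the Vehicle never moves faster than $\rho$, and (i) applies with $x=q$. □

Apply part (ii) to an optimal order, call the resulting polygonal path $\Gamma$, and put $\delta_j=d(q_j,\Gamma)$. Throughout the paper, we use
$$|\Gamma|\le z^*,\qquad \max_j\delta_j\le R,\qquad \sum_j\delta_j\le\rho z^*/2. \tag{1}$$

The next lemma is a standard type of estimate for points near a curve; compare Dumitrescu and Mitchell (2003).

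**Lemma 2.** *Suppose that $k$ points lie within distance $\delta>0$ of a path of length at most $t$. They can be visited by closed detours from the path of total length at most $9\sqrt{k\delta(t+\delta)}$. If the points are pairwise at least $r$ apart, this total is at most $9(1+3\delta/r)(t+\delta)$.*

*Proof.* Any $h\ge2$ points in a unit square have a tour whose squared edge lengths sum to at most 4 (Newman 1982, Problem 57). This tour has length at most $2\sqrt h$.

Cut the path into at most $(t+\delta)/\delta$ arcs of length at most $\delta$, and assign each point to a nearest arc. The $k_i\ge1$ points assigned to an arc lie within $3\delta/2$ of its midpoint. Together with the midpoint, they have a tour of length at most $6\delta\sqrt{k_i+1}\le9\delta\sqrt{k_i}$. The Cauchy–Schwarz inequality gives the first bound. For the second, comparing areas gives $k_i\le(1+3\delta/r)^2$. □

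## 3. Worst-Case Performance of the TSP Order

By Lemma 1(iii), every TSP order satisfies the elementary bound $z(\sigma)\le\rho z^*$. We show that this bound cannot be improved.

Our instances consist of parallel rows of targets. The Vehicle can serve all rows during one pass of the Carrier, whereas every TSP order finishes one row at a time. To identify the TSP orders, we use the classical certificate given by a necklace of touching discs (see Edelsbrunner et al. 1989).

**Proposition 1.** *Let $g\ge2$, $m\ge1$, and $K\ge1$ be integers, let $0<\eta\le1/2$, and put $w=2m-1+2m/(g-1)$. Let $N$ be a multiple of $g$ with $N\ge\max\{w^2,16\rho/\eta^2\}$, and suppose that $R\ge1$. There is an instance with $p_o=p_f$ and at most $4mg^K(N+2)$ targets in which every TSP order $\sigma$ satisfies*
$$z(\sigma)\ge2mK(1-\eta),\qquad\text{while}\qquad z^*\le4+\frac{2(mK+1)\,w\,(1+2/N)}{\rho}. \tag{2}$$

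*Proof.* For $r=0,\dots,mK$, define
$$N_r=g^{\lceil r/m\rceil}N+(r\bmod2),\qquad b_r=\frac1{2N_r},\qquad y_r=b_r+2\sum_{l=r+1}^{mK}b_l .$$
There are two rows of index $r$. They consist of the targets $(i/N_r,y_r)$ and $(i/N_r,-y_r)$, respectively, for $i=0,\dots,N_r$. Let $p_o=p_f=(-1,0)$. Summing geometric series gives the bound on the number of targets, as well as
$$2y_r\le\frac{w}{g^{\lceil r/m\rceil}N}. \tag{3}$$

*Step 1: The optimal value.* Anchor each target at its projection on the horizontal axis, and visit the targets from left to right. This is feasible because $y_r\le1$. The Carrier travels a distance of 4. By (3), the flights to one row have total length $2y_r(N_r+1)\le w(1+2/N)$. Lemma 1(i) gives the bound on $z^*$.

*Step 2: The TSP orders.* Draw a disc of radius $b_r$ around each target in a row of index $r$. The discs of different rows lie in horizontal strips with disjoint interiors, and consecutive strips touch.

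Also draw a disc of radius $b=\sqrt{1+y_0^2}-b_0$ around $p_o$. It touches the discs at $(0,\pm y_0)$ and misses the other discs of those two rows. For $r\ge1$, we have $b_r\le b_0/2$, and (3) gives $y_0^2\le w^2b_0^2\le b_0/2$. Hence $b+b_r<1$, so it misses all remaining discs.

The discs thus have disjoint interiors. Every tour of their centers is at least as long as the sum of their diameters, with equality exactly when each edge joins touching discs. Equality is attained by going from $p_o$ to $(0,y_0)$, traversing the $2(mK+1)$ rows from top to bottom in alternating directions, and returning from $(0,-y_0)$. Therefore, every optimal tour uses only touching pairs.

The numbers $N_r$ and $N_{r+1}$ are coprime: every prime factor of one of them divides $N$, and the other is congruent to 1 modulo $N$. Discs in adjacent rows of indices $r$ and $r+1$ can therefore touch only at abscissa 0 or 1. Consequently, in a row of index $r<mK$, the disc of each interior target touches only its two neighbors in the row. Every TSP order traverses each of these $2mK$ rows from end to end without interruption.

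*Step 3: The time per row.* Consider the period between the visits to the two ends of such a row, and suppose that it lasts at most $1-\eta$. All flights to interior targets of the row take place in this period. During the period, the abscissa of the Carrier stays in an interval of length at most $1-\eta$. It is therefore always at least $\eta/2$ or always at most $1-\eta/2$. By the symmetry of the row, assume the former.

At least $\lfloor\eta N_r/4\rfloor\ge\eta N/8$ interior targets have abscissa at most $\eta/4$. Each needs a flight of length at least $\eta/2$. These flights total at least $\eta^2N/16\ge\rho$, and so take at least one unit of time, a contradiction. The periods of different rows are disjoint, which proves (2). □

**Theorem 1.** *For every $\rho\ge1$, $a>0$, and $\varepsilon>0$, there is an instance with $p_o=p_f$ in which every TSP order $\sigma$ satisfies $z(\sigma)\ge(\rho-\varepsilon)z^*$.*

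*Proof.* By scaling, we may assume that $R\ge1$. In Proposition 1, take $m=1$, $\eta$ small, and $g$, $K$, and $N$ large. Then $w$ tends to 1, and the ratio of the two bounds in (2) tends to $\rho$. □

These instances are large. The next result shows that a loss proportional to $\rho$ in fact requires exponentially many targets in $\rho$.

**Theorem 2.** *For $n\ge2$, every TSP order $\sigma$ satisfies*
$$z(\sigma)=O\big(\min\{\rho,\sqrt{\rho\log n}\}\big)\,z^*.$$
*Conversely, for all $\rho\ge1$, $a>0$, and $n\ge\max\{2,\rho^2\}$, there is an instance with at most $n$ targets in which every TSP order satisfies $z(\sigma)=\Omega(\min\{\rho,\sqrt{\rho\log n}\})\,z^*$.*

*Proof.* The upper bound is proved in the Appendix. For the lower bound, we may assume that $R\ge1$. We may also assume that $n\ge2^{40}$, since otherwise $\rho$ is bounded and the claim is trivial. Apply Proposition 1 with $g=2$, $\eta=1/2$, and
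$$K=\min\{\lfloor\rho\rfloor,\lfloor\tfrac14\log_2n\rfloor-9\},\qquad m=\lfloor\sqrt{\rho/K}\rfloor,\qquad N=2\lceil32\rho\rceil .$$
Here $w=4m-1$, so the condition on $N$ holds. The number of targets is at most $272\cdot2^K\rho^{3/2}\le2^{K+9}n^{3/4}\le n$. Since $m^2K\le\rho$, (2) gives $z^*\le21$ and $z(\sigma)\ge mK\ge\sqrt{\rho K}/2$. Finally, $K=\Omega(\min\{\rho,\log n\})$. □

## 4. An Order for All Vehicles

In this section, we first show how to merge a sequence of increasingly long tours into one order. We then choose the tours and analyze the resulting algorithm.

### 4.1. Merging Tours

**Proposition 2.** *Let $(X,d)$ be a finite metric space with a root $o$. Let $W_0,\dots,W_K$ be closed tours on subsets of $X$, each containing $o$, such that $W_0=\{o\}$ and $W_K$ visits all of $X$. Suppose that $|W_k|\le L_k$, where $L_0=0$ and $L_{k+1}\ge4L_k$.*

*In time polynomial in $|X|$ and $K$, one can compute an order $\tau=(v_1,\dots,v_n)$ of $X\setminus\{o\}$ and maps $\varphi_0,\dots,\varphi_K:X\to X$ such that, for every $k$,*

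*(i) the closed walk $o,\varphi_k(v_1),\dots,\varphi_k(v_n),o$ has length at most $835L_k$;*

*(ii) $d(v,\varphi_k(v))\le540\,d(v,W_k)$ for every $v\in X$.*

Here $d(v,W_k)$ is the distance to the nearest vertex of $W_k$. Attaching each tour to its predecessors would allow errors to accumulate over many levels. We prevent this by adding copies of certain points. A copy has a longer link toward the root than the original, and it is paid for at a later level, where the budget is larger.

*Proof.* Let $C_k$ be the set of vertices of $W_0,\dots,W_k$, and put $h_k(v)=d(v,C_k)$. This function is 1-Lipschitz in $v$ and nonincreasing in $k$. The *level* $\lambda(v)$ is the least $k$ with $v\in C_k$. The *gap* of $v\ne o$ is $\gamma(v)=h_{\lambda(v)-1}(v)>0$.

*Step 1: Pieces.* We cut the tours as in the usual construction of shallow-light trees. For each $k\ge1$, scan the points of level $k$ along $W_k$, starting from $o$. The first is the *head* of a piece. A later point joins the piece of the most recent head $c$ if the part of $W_k$ from $c$ to it has length at most $\gamma(c)/2$. Otherwise, it becomes a new head.

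After a head $c$, the tour travels at least $\gamma(c)/2$ before it reaches the next head or returns to $o$. Hence
$$\sum_{\text{heads }c\text{ of level }k}\gamma(c)\le2L_k. \tag{4}$$
Moreover, each point $v$ in the piece of $c$ satisfies
$$d(v,c)\le\gamma(c)/2,\qquad \gamma(c)/2\le\gamma(v)\le3\gamma(c)/2. \tag{5}$$

*Step 2: A tree.* Each point of $X$ is a node, whose *rank* is its level. For each head $c$ and $i=1,\dots,K$, add a node $(c,i)$, located at $c$, of rank $\lambda(c)+i$. Identify $(c,0)$ with $c$. We call the nodes $(c,i)$ with $i\ge0$ *hubs*. The *scale* of $(c,i)$ is $2^i\gamma(c)$.

A point other than $o$ that is not a head takes its predecessor in its piece as its parent. To choose the parent of a hub $(c,i)$ of scale $s$, define
$$b=\min\{k:h_k(c)\le24s\},\qquad l=\min\{k\le b:h_k(c)\le24s\,(2-2^{k-b})\}.$$
Since $\gamma(c)\le s$, we have $b<\lambda(c)$. The index $l$ exists because $k=b$ qualifies. Let $u$ be a point of $C_l$ nearest to $c$, so that $d(c,u)\le48s$.

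If $l=0$, the parent is $u=o$. Otherwise, the minimality of $l$ gives
$$h_{l-1}(u)\ge h_{l-1}(c)-h_l(c)>12s\,2^{l-b}.$$
Thus $u$ has level $l$, and by (5) the head $c'$ of its piece satisfies $\gamma(c')>8s\,2^{l-b}$. Let $i'$ be the least nonnegative integer with $2^{i'}\gamma(c')\ge8s$. Then $i'\le b-l$. The parent of $(c,i)$ is $u$ if $i'=0$, and it is $(c',i')$ if $i'\ge1$.

This choice has three properties.

* **(a)** The edge to the parent has length at most $52s$. Indeed, if $i'\ge1$, then $\gamma(c')<8s$, and so $d(u,c')<4s$.
* **(b)** The parent has rank at most $b<\lambda(c)$. In particular, if its rank exceeds $k$, then $h_k(c)>24s$.
* **(c)** If the parent is not $o$, then the next hub toward the root is $(c',i')$. Its scale $s'$ satisfies $s'\ge8s$ and $d(c,c')\le48s+s'/2$. If $i'\ge1$, then also $s'<16s$.

Ranks are constant within a piece and strictly decrease from a hub to its parent. We therefore obtain a tree rooted at $o$, in which the nodes of rank at most $k$ form a subtree $\mathcal T_k$ containing $o$.

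Let $\tau$ list the original points other than $o$ in the order of their first visits in a depth-first traversal. Let $\varphi_k(v)$ be the location of the first node of $\mathcal T_k$ on the path from $v$ to $o$.

*Step 3: Proof of (i).* The edges of $\mathcal T_k$ within pieces have total length at most $\sum_{l\le k}L_l\le\frac43L_k$. By (a) and (4), the remaining edges have total length at most
$$\sum_{l=1}^k52\cdot2L_l\sum_{i=0}^{k-l}2^i\ \le\ 208L_k\sum_{l=1}^k2^{l-k}\ \le\ 416L_k .$$
Delete from the depth-first traversal all excursions outside $\mathcal T_k$. The remaining closed walk uses each edge of $\mathcal T_k$ twice and passes $\varphi_k(v_1),\dots,\varphi_k(v_n)$ in order. Its length is at most $835L_k$.

*Step 4: Proof of (ii).* If $\lambda(v)\le k$, then $\varphi_k(v)=v$. Otherwise, consider the hubs that the path from $v$ to $o$ meets before entering $\mathcal T_k$. Let $c_1,\dots,c_p$ be their locations and $s_1,\dots,s_p$ their scales. The first is the head of the piece of $v$, and $\varphi_k(v)$ is the location of the parent of the last.

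We claim that $d(v,c_r)\le8s_r$ for all $r$. For $r=1$, this follows from (5). By induction and (c),
$$d(v,c_{r+1})\le56s_r+s_{r+1}/2\le8s_{r+1}. \tag{6}$$
Together with (a), this gives $d(v,\varphi_k(v))\le60s_p$. Put $h=h_k(v)\le d(v,W_k)$. It remains to show that $s_p\le9h$.

If $p=1$, then $h\ge\gamma(v)\ge s_1/2$ by (5). Suppose that $p\ge2$. The parent of the $(p-1)$th hub has rank greater than $k$, so (b) yields
$$h\ge h_k(c_{p-1})-d(v,c_{p-1})>16s_{p-1}.$$
If the last hub is a copy $(c_p,i)$ with $i\ge1$, then (c) gives $s_p<16s_{p-1}<h$. Otherwise, it is the head $c_p$ itself, and $\lambda(c_p)>k$. Using (6),
$$s_p=\gamma(c_p)\le h_k(c_p)\le h+56s_{p-1}+s_p/2\le\tfrac92h+s_p/2 .$$
Hence $s_p\le9h$ in all cases. □

### 4.2. Candidate Tours

From now on, $X=\{p_o,q_1,\dots,q_n\}$ and $o=p_o$. Write $\operatorname{mst}(F)$ for the length of a minimum spanning tree of $F\subseteq X$. The *tour of $F$* is obtained by doubling and shortcutting such a tree. We use two families of sets, neither of which depends on $\rho$ or $a$.

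The first family controls the total flight distance. For $m\ge1$, the single-sink rent-or-buy problem asks for a set $F$ with $p_o\in F\subseteq X$ that minimizes
$$m\cdot\operatorname{mst}(F)+\sum_jd(q_j,F). \tag{7}$$
It has a deterministic polynomial-time 4-approximation algorithm (Williamson and van Zuylen 2007). Let $F_m$ be its output for $m=1,\dots,n$, and let $F_0=\{p_o\}$.

The second family controls the longest flight. It is given by the farthest-first traversal of Gonzalez (1985). Let $G_0=\{p_o\}$, and obtain $G_{i+1}$ by adding a target farthest from $G_i$, until $G_n=X$.

**Lemma 3.** *Let $\kappa=240000$. For every $\rho$ and $a$, the following hold.*

*(i) Some $F_m$ has a tour of length at most $32z^*$ and satisfies $\sum_jd(q_j,F_m)\le32\rho z^*$.*

*(ii) If $R\le7z^*$, then some $G_i$ has a tour of length at most $\kappa z^*$ and satisfies $\max_jd(q_j,G_i)\le R/540$.*

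*Proof.* (i) If $\rho\ge n$, then (1) gives $\sum_j\|q_j-p_o\|\le nz^*+\rho z^*/2$, so $F_0$ suffices. Otherwise, let $m=\lceil\rho\rceil\le\min\{n,2\rho\}$.

Sort the targets by the positions of their nearest points along $\Gamma$. Split this list into an initial group of $n\bmod m$ targets, followed by groups of exactly $m$ targets. Represent the initial group by $p_o$, and every other group by a member with the least $\delta_j$. Let $F$ be the set of representatives. Following $\Gamma$ with a detour to each of them shows that
$$\operatorname{mst}(F)\le|\Gamma|+\frac2m\sum_j\delta_j\le2z^*.$$
The groups correspond to nonoverlapping arcs of $\Gamma$, the first of which starts at $p_o$. Routing each target to its representative by way of the arc of its group gives
$$\sum_jd(q_j,F)\le2\sum_j\delta_j+m|\Gamma|\le2mz^*.$$
Thus (7) is at most $4mz^*$ for $F$, and at most $16mz^*$ for $F_m$. Both assertions follow.

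(ii) Let $i$ be the least index with $\max_jd(q_j,G_i)\le R/540$. The targets in $G_i$ are pairwise more than $R/540$ apart, and they lie within distance $R$ of $\Gamma$. By Lemma 2,
$$\operatorname{mst}(G_i)\le z^*+9\cdot1621\,(z^*+R)\le\kappa z^*/2 .$$
The tour of $G_i$ is at most twice as long. □

### 4.3. Constructive Algorithm

Algorithm 1 combines these ingredients. Its last two steps handle Vehicles whose reach is much greater than the distance traveled by the Carrier, for which Lemma 3(ii) does not apply.

**Algorithm 1. An order for all Vehicles**

1. Compute the tours of $F_0,\dots,F_n$ and $G_0,\dots,G_n$. Call them the *candidates*.
2. Set $B_0=0$. While some candidate is longer than $B_k$, let $B_{k+1}$ be the larger of $4B_k$ and the least candidate length exceeding $B_k$. Let $K$ be the last index.
3. For $k=0,\dots,K$, consider the candidates of length at most $B_k$. Among them, select the $F_m$ that minimizes $\sum_jd(q_j,F_m)$ and the $G_i$ with the largest $i$. Concatenate their tours, with shortcuts, to obtain $W_k$.
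4. Apply Proposition 2 with $L_k=2B_k$ to obtain an order $\tau$.
5. Let $\Delta=\max_j\|q_j-p_o\|$. Class 0 consists of the targets within distance $\Delta/2$ of $p_o$. Divide the others into classes $1,\dots,6$ using six sectors of angle $60^\circ$ at $p_o$.
6. Return the order $\hat\sigma$ that lists classes $0,\dots,6$ in turn, each in the order $\tau$.

**Theorem 3.** *There is an absolute constant $C<1.2\cdot10^{10}$ with the following property. Given only $p_o$, $p_f$, and the targets in the plane, Algorithm 1 computes in deterministic polynomial time an order $\hat\sigma$ such that*
$$z(\hat\sigma)\le Cz^*\qquad\text{for all }0<V_c\le V_v\text{ and all }a>0 .$$

*Proof.* Each iteration of Step 2 passes the length of another candidate, so $K\le2n$. We have $W_0=\{p_o\}$, and $W_K$ visits $G_n=X$. Hence Proposition 2 applies, and the running time is polynomial.

Fix $\rho$ and $a$. Let $\beta\le\kappa z^*$ be the greatest length among the one or two candidates supplied by Lemma 3, and let $k$ be the least index with $B_k\ge\beta$. Step 2 ensures that $B_k\le4\beta$.

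Put $x_j=\varphi_k(q_j)$ and $\kappa'=835\cdot8\kappa$. By Proposition 2 and Step 3:

* the closed walk from $p_o$ through these anchors in the order $\tau$ has length at most $\kappa'z^*$;
* $S(x)\le540\cdot32\rho z^*=17280\rho z^*$;
* if $R\le7z^*$, then $x$ is feasible.

For any anchoring, the path in the order $\hat\sigma$ is no longer than the seven closed walks from $p_o$ through the separate classes, plus $\|p_o-p_f\|\le z^*$. There are two cases.

*Case 1: $R\le7z^*$.* Each class is a subsequence of $\tau$, so its closed walk has length at most $\kappa'z^*$. Lemma 1(i) gives $z(\hat\sigma)\le(7\kappa'+34561)z^*$.

*Case 2: $R>7z^*$.* Let $\Pi$ be the nearest-point projection onto the disc of radius $z^*$ centered at $p_o$. This disc contains $\Gamma$. Put $x'_j=\Pi(x_j)$. Since $\Pi$ is 1-Lipschitz and fixes $p_o$, the closed walks become no longer, and
$$\|x'_j-q_j\|\le\|\Pi(x_j)-\Pi(q_j)\|+\|\Pi(q_j)-q_j\|\le\|x_j-q_j\|+\delta_j. \tag{8}$$
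If $\Delta\le6z^*$, then $\|x'_j-q_j\|\le7z^*<R$ for all $j$, so $x'$ is feasible.

Suppose instead that $\Delta>6z^*$. By (1), $\Delta\le R+z^*$. Each target of class 0 therefore satisfies
$$\|x'_j-q_j\|\le\Delta/2+z^*\le(R+3z^*)/2\le R .$$
For every other class, replace all of its anchors by the single point $p_o+2z^*e$, where $e$ is the unit vector bisecting its sector. A target of this class has $r=\|q_j-p_o\|>3z^*$. By the law of cosines,
$$\|q_j-p_o-2z^*e\|^2\le r^2-2\sqrt3\,rz^*+4(z^*)^2\le(r-z^*)^2\le\delta_j^2 .$$
The new anchor is thus within reach and still satisfies the final bound in (8). The closed walk of this class has length at most $4z^*$.

In both situations, we have a feasible anchoring whose seven closed walks each have length at most $\kappa'z^*$, and whose total distance to the targets is at most $S(x)+\rho z^*/2$. Lemma 1(i) gives
$$z(\hat\sigma)\le(7\kappa'+34562)z^*<1.2\cdot10^{10}z^*.\qquad□$$

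The same order also serves the close-enough TSP with a common radius. Let $E_R(\sigma)$ be the length of a shortest path from $p_o$ to $p_f$ that visits the discs of radius $R$ around the targets in the order $\sigma$.

**Corollary 1.** *For every $R>0$, we have $E_R(\hat\sigma)\le C\min_\sigma E_R(\sigma)$.*

*Proof.* Lemma 1 gives $E_R(\sigma)\le z(\sigma)\le E_R(\sigma)+2nR/\rho$. Apply Theorem 3 with $a=2R/\rho$, and let $\rho\to\infty$. □

## 5. A Lower Bound for Every Order

The next result shows that some loss is unavoidable, whatever the computing time.

**Theorem 4.** *For every $\varepsilon>0$, there are a set of targets, a point $p_o=p_f$, and two Vehicles such that every order $\sigma$ satisfies $z(\sigma)\ge(4/3-\varepsilon)z^*$ for at least one of the two Vehicles.*

*Proof.* Let $\eta>0$ be small, and put $\delta=\eta^2$ and $N=\lceil\eta^{-3}\rceil$. Place $N$ equally spaced points, at the same angles, on each of two concentric circles of radii 1 and $1+\delta$. One inner point is $p_o=p_f$, and all other points are targets.

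Vehicle A has $\rho=1$ and any autonomy. Going once around each circle gives $z_A^*\le4\pi+O(\eta)$. Vehicle B has $\rho=N$ and $R=\delta$. Anchoring all targets on the inner circle gives $z_B^*\le2\pi+O(\eta)$. It therefore suffices to prove that every order satisfies
$$z_A(\sigma)+z_B(\sigma)\ge8\pi-O(\eta). \tag{9}$$

Let $P$ be the closed polygon through the $2N$ points defined by $\sigma$. By Lemma 1(iii), $|P|=z_A(\sigma)$, and we may assume that $|P|\le8\pi$. Lemma 1(ii) for Vehicle B gives a closed polygon $P'$ with $|P'|\le z_B(\sigma)$, whose vertices lie within $\delta$ of the corresponding vertices of $P$.

Delete from $P$ one arbitrary edge and all edges longer than $\eta$. Delete the corresponding edges from $P'$. This leaves $O(1/\eta)$ pairs of corresponding paths, some of which may be single points. All remaining edges stay at distance at least $1-O(\eta)$ from the center.

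Let $\nu(\theta)$ and $\nu'(\theta)$ count the remaining edges of $P$ and $P'$ that cross the ray from the center at angle $\theta$. We ignore the finitely many rays through vertices. Then
$$|P|+|P'|\ge(1-O(\eta))\int_0^{2\pi}\big(\nu(\theta)+\nu'(\theta)\big)\,d\theta .$$
Each of the following statements holds outside a set of angles of measure $O(\eta)$.

* **$\nu(\theta)\ge2$.** At most $8\pi/\delta$ edges of $P$ join the two circles. Deleting them as well leaves $O(1/\delta)$ paths, each with all its vertices on one circle. For either circle, the angular ranges of its paths contain all $N$ equally spaced angles. They leave $O(1/\delta)$ gaps, each of length at most $2\pi/N$.
* **$\nu'(\theta)\ge1$.** Every angle is within $O(\delta)$ of the angle of a vertex of $P'$. The angular ranges of the paths of $P'$ therefore leave $O(1/\eta)$ gaps, each of length $O(\delta)$.
* **$\nu(\theta)+\nu'(\theta)$ is even.** Along two corresponding paths, the polar angles can be chosen continuously so that they differ by less than $2\delta$ at corresponding vertices. The two paths then have the same signed number of crossings with the ray, unless $\theta$ is within $2\delta$ of the angle of an endpoint. There are $O(1/\eta)$ endpoints.

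Thus $\nu+\nu'\ge4$ outside a set of measure $O(\eta)$, which proves (9). □

## 6. Conclusions

An optimal TSP order can lose the full speed ratio in the CVTSP. Ignoring the vehicle parameters is not the cause of this unbounded loss, since another order, computed from the same information, is within a constant factor of optimal for every speed and autonomy.

The best such constant lies between $4/3$ and $1.2\cdot10^{10}$. We have not optimized the upper bound or tested the algorithm computationally, and finding an order with a small guarantee is the main open question. It would also be interesting to know whether one order suffices when a flight may visit several targets.

## Appendix. Proof of the Upper Bound in Theorem 2

The bound $\rho$ follows from Lemma 1(iii). For the other bound, scale the instance so that $z^*=1$. Let $D_r$ be the disc of radius $r$ centered at $p_o$, so that $\Gamma\subseteq D_1$. Let $P$ be a shortest path from $p_o$ to $p_f$ through the targets, and let $\sigma$ be its order.

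*Step 1: A short path through the targets in $D_r$.* Let $r\ge1$ be a power of 2. Each target in $D_r$ has $\delta_j\le r$. Those with $\delta_j\le1/n$ can be visited by individual detours from $\Gamma$ of total length at most 2.

Group the others by the power of two $\delta\in(1/n,r]$ for which $\delta/2<\delta_j\le\delta$. If $k_\delta$ is the size of a group, then (1) gives $\sum_\delta k_\delta\delta\le\rho$. By Lemma 2 and the Cauchy–Schwarz inequality, there is a path $Q_r$ from $p_o$ to $p_f$ through all targets in $D_r$ with
$$|Q_r|\le3+9\sum_\delta\sqrt{k_\delta\delta(1+\delta)}\le3+9\sqrt{\rho\sum_\delta(1+\delta)}=O\big(\sqrt{\rho(\log n+r)}\big).$$

*Step 2: The length of $P$ inside $D_r$.* We use a standard patching argument. Remove the parts of $P$ inside $D_r$. What remains is a collection of paths with both ends on the boundary circle.

Add $Q_r$, the circle, and two copies of a radius from $p_o$. The ends of the remaining paths are even in number, counted with multiplicity. Pair consecutive ends around the circle, and add a second copy of the arc joining each pair.

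The resulting multigraph is connected, contains all targets, and has an Euler trail from $p_o$ to $p_f$. Since $P$ is shortest,
$$|P\cap D_r|\le|Q_r|+(4\pi+2)r=O\big(\sqrt{\rho\log n}+\sqrt{\rho r}+r\big), \tag{10}$$
where length is counted with multiplicity.

*Step 3: An anchoring.* Let $x_j$ be the nearest-point projection of $q_j$ onto $D_1$. Since $\Gamma\subseteq D_1$, we have $\|x_j-q_j\|\le\delta_j$. Hence $x$ is feasible and $2S(x)/\rho\le1$.

The projection fixes $p_o$ and $p_f$. For $i\ge1$, it multiplies the lengths of curves outside $D_{2^{i-1}}$ by at most $2^{1-i}$. By (1), $P$ lies in $D_{2^I}$ for $I=\lceil\log_2(1+\rho/2)\rceil$. Therefore, (10) gives
$$\ell(\sigma,x)\le\sum_{i=0}^I2^{1-i}\,|P\cap D_{2^i}|=O\big(\sqrt{\rho\log n}+\sqrt\rho+I\big)=O\big(\sqrt{\rho\log n}\big).$$
Lemma 1(i) completes the proof. □
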